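# A short proof of local convergence for second-order min-max methods on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Mishra, Jawanpuria and Gao (2023) showed that the strictly stable fixed points of Riemannian follow-the-ridge and of Riemannian total gradient descent ascent are exactly the strictly local minimax points, and they determined the rate of convergence. We give a short, self-contained proof of this theorem. In explicit coordinates, both methods are gradient descent on the same quadratic, up to an arbitrarily small relative error. The eigenvalues, a Lyapunov function and a contracting norm are all read off from this form, so neither Lyapunov's matrix theorem nor Ostrowski's theorem is needed. The proof also covers the Newton variants, whose published stability criterion we correct.

## 1 Introduction

In a nonconvex-nonconcave problem $\min_x\max_y f(x,y)$, the order of play matters, and the local minimax points of Jin et al. (2020) are a natural notion of solution. Han et al. (2023) carried this notion to Riemannian manifolds and introduced Riemannian follow-the-ridge (RFR) and Riemannian total gradient descent ascent (RTGDA). Their main result, Theorem 2 of that paper, identifies the strictly stable fixed points of both methods and gives their rate, for every ratio of the two stepsizes.

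The existing proofs have two stages. The first finds the eigenvalues of a Jacobian, and it is short. The second passes from eigenvalues to a Lyapunov function and to convergence of the iterates. Because the Jacobian is not self-adjoint, and need not be diagonalizable, this stage relies on the stability theory of arbitrary matrices. This raises a question:

*can stability and convergence be read directly from the structure of the two methods?*

We show that they can. This note makes the following contributions.

- We give an explicit change of variables under which either Jacobian is as close as desired to one self-adjoint operator.
- We deduce the full theorem, for both the Lyapunov and the eigenvalue definitions of stability, together with the distance estimate for the iterates. The only tools are a first-order Taylor expansion, one product of $2\times2$ block operators, and the spectral theorem.
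- We treat the Newton variants by the same proof. A counterexample shows that their stable points need not be local minimax points, contrary to Han et al. (2023, Theorem 3).

The statements are in Sections 4 and 5, and the complete proofs are in Appendices A and B.

## 2 Related works

In **Euclidean space**, follow-the-ridge was studied by Wang et al. (2020) and total gradient descent ascent by Fiez et al. (2020). Zhang et al. (2020) trace both to Evtushenko (1974). Wang et al. reduce the Jacobian to block triangular form. Zhang et al. observe that the two preconditioners are transposes of each other, so that one eigenvalue computation serves both methods. We use both of these ideas. Gao et al. (2022) add a Newton step for the follower. In these analyses of the two methods, the rate is obtained from the general principle that spectral radius below one implies local convergence. Recent work studies other algorithms, which can reach degenerate local minimax points (Hu & Simchi-Levi, 2026; Chen et al., 2026).

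On **Riemannian manifolds**, Han et al. (2023) linearize the dynamics through the logarithm map and pass to matrices in an orthonormal basis. They then invoke Lyapunov's matrix theorem (Khalil, 2002) and a Euclidean convergence result. Zhang (2025) gives a more direct route to local convergence, through a manifold version of Ostrowski's theorem, and applies it to other algorithms.

The classical proof of Ostrowski's theorem constructs a norm by diagonally rescaling a Jordan form (Ortega & Rheinboldt, 1970). We borrow the rescaling from that proof. Our observation is that no Jordan or Schur form is needed for these methods: one weight between the two players suffices, and it also supplies the Lyapunov function.

## 3 Preliminaries and notations

Let $\mathcal M=\mathcal M_x\times\mathcal M_y$ be a product of smooth finite-dimensional Riemannian manifolds. We write $\mathrm{Exp}$ for its exponential map, $\boldsymbol\nabla$ for the covariant derivative, and $\dagger$ for the adjoint. For $f:\mathcal M\to\mathbb R$, the Riemannian Hessian and its Schur complement are

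$$
H=\mathrm{Hess}f=\begin{pmatrix}A&B\\B^\dagger&C\end{pmatrix},\qquad S=A-BC^{-1}B^\dagger ,
$$

where $A=\mathrm{Hess}_xf$, $B=\mathrm{grad}^2_{xy}f$ and $C=\mathrm{Hess}_yf$. We fix a point $z^*$. An operator written without an argument is evaluated at $z^*$.

**Assumption 1.** The function $f$ is twice differentiable near $z^*$, its Hessian is continuous at $z^*$, and $C$ is invertible.

These conditions are implicit in Han et al. (2023). The methods contain $C^{-1}$, and the product rule used there to find their Jacobians relies on the continuity. Without continuity, the methods can be undefined arbitrarily close to $z^*$, as for $f=\frac12x^2-\frac12y^2+2y^4\sin(1/y)$ near the origin.

**Definition 1** (Strictly local minimax point). The point $z^*$ is a *strictly local minimax point* if $\mathrm{grad}f(z^*)=0$, $S\succ0$ and $C\prec0$.

**Other notations.** The eigenvalues of $S$ are $\lambda_1\ge\lambda_2\ge\cdots$, and those of $-C$ are $\mu_1\ge\mu_2\ge\cdots$. We set $a\vee b=\max\{a,b\}$ and use $\|\cdot\|$ for the norm on $T_{z^*}\mathcal M$ and for operator norms. *Normal coordinates* identify a small ball around $z^*$ with a ball in $T_{z^*}\mathcal M$ through $\mathrm{Exp}_{z^*}$. In them, $z^*=0$ and $\mathrm{dist}(z,z^*)=\|z\|$.

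## 4 Stability and convergence of preconditioned gradient dynamics

For a vector field $X$ and a stepsize $\eta>0$, consider

$$
z_{k+1}=F(z_k),\qquad F(z)=\mathrm{Exp}_z\big(\eta X(z)\big).
$$

The point $z^*$ is a *fixed point* if $X(z^*)=0$, and we then write $J=\boldsymbol\nabla X(z^*)$. Han et al. (2023, Definition 4 and Proposition 8) formulate strict stability in two ways.

**Definition 2** (Strict stability and asymptotic rate). A fixed point $z^*$ is *strictly stable*

- in sense **(L)** if $PJ+J^\dagger P\prec0$ for some self-adjoint $P\succ0$;
- in sense **(E)** if $\mathrm{id}+\eta J$ has spectral radius less than one for some $\eta>0$.

The *asymptotic convergence rate* at stepsize $\eta$ is the spectral radius of $\mathrm{id}+\eta J$.

Since $|1+\eta\nu|^2=1+2\eta\,\mathrm{Re}\,\nu+\eta^2|\nu|^2$, condition (E) says that every complex eigenvalue $\nu$ of $J$ has negative real part. The general equivalence of (L) and (E) is Lyapunov's matrix theorem. We do not use it, and we prove our results for each sense.

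**Proposition 1** (Linearization). *Under Assumption 1, let $X(z)=K(z)[\mathrm{grad}f(z)]$, where $K(z)$ is a linear operator on $T_z\mathcal M$ that is continuous and invertible at $z^*$. Then $z^*$ is a fixed point if and only if $\mathrm{grad}f(z^*)=0$. In that case $J=KH$ and, in normal coordinates,*

$$
F(z)=(\mathrm{id}+\eta J)z+o(\|z\|). \tag{1}
$$

## 5 Second-order methods on Riemannian manifolds

### 5.1 Riemannian follow-the-ridge and total gradient descent ascent

For a stepsize ratio $\tau>0$, let

$$
G(z)=\begin{pmatrix}-\tau\,\mathrm{id}&0\\ \tau\, C(z)^{-1}B(z)^\dagger&\mathrm{id}\end{pmatrix}.
$$

The two methods are

$$
\text{RFR:}\quad X(z)=G(z)[\mathrm{grad}f(z)],\qquad\qquad \text{RTGDA:}\quad X(z)=G(z)^\dagger[\mathrm{grad}f(z)].
$$

The operator $G(z)$ is continuous at $z^*$. It is also invertible, being block triangular with invertible diagonal blocks. By Proposition 1, $z^*$ is fixed for either method exactly when it is a critical point of $f$, and the Jacobians are then $GH$ and $G^\dagger H$.

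For $\varepsilon>0$, define

$$
\Lambda=\begin{pmatrix}\tau S&0\\0&-C\end{pmatrix},\qquad
N=\begin{pmatrix}0&B\\0&0\end{pmatrix},\qquad
D=\begin{pmatrix}\varepsilon\,\mathrm{id}&0\\0&\mathrm{id}\end{pmatrix}.
$$

The operator $\Lambda$ is self-adjoint, and a critical point is a strictly local minimax point exactly when $\Lambda\succ0$.

**Proposition 2** (Reduction to gradient descent). *Under Assumption 1, let $z^*$ be a critical point and let $\varepsilon>0$. Set $T=DG^{-1}$ for RFR and $T=D^{-1}$ for RTGDA. Then*

$$
TJT^{-1}=-\Lambda+\varepsilon R, \tag{2}
$$

*where $R=N$ for RFR and $R=N^\dagger$ for RTGDA.*

In the variable $w=Tz$, each method is therefore the gradient descent step $w\mapsto w-\eta\Lambda w$, up to an error that is an arbitrarily small multiple of $\|w\|$ near $0$. The main theorem follows from this.

**Theorem 1** (Convergence of RFR and RTGDA; Han et al., 2023, Theorem 2). *Let Assumption 1 hold and let $\tau>0$. With strict stability taken in either sense, the following are equivalent:*

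1. *$z^*$ is a strictly local minimax point;*
2. *$z^*$ is a strictly stable fixed point of RFR;*
3. *$z^*$ is a strictly stable fixed point of RTGDA.*

*If these hold and $0<\eta<2/(\tau\lambda_1\vee\mu_1)$, then both methods have asymptotic convergence rate*

$$
\rho=\max_i|1-\eta\tau\lambda_i|\ \vee\ \max_j|1-\eta\mu_j|<1 .
$$

*Moreover, for every $r\in(\rho,1)$ there is a constant $c$ such that, for all $z_0$ sufficiently close to $z^*$ and all $k\ge0$,*

$$
\mathrm{dist}(z_k,z^*)\le c\,r^k\,\mathrm{dist}(z_0,z^*). \tag{3}
$$

The choice $r=(1+\rho)/2$ in (3) gives the estimate that Han et al. obtain from their Proposition 10.

**Remark 1.** The Lyapunov function in the proof is $\|Tz\|^2$. For $z=(u,v)$ in normal coordinates, it equals

$$
\frac{\varepsilon^2}{\tau^2}\|u\|^2+\|v+C^{-1}B^\dagger u\|^2\quad\text{for RFR},\qquad\qquad
\frac1{\varepsilon^2}\|u\|^2+\|v\|^2\quad\text{for RTGDA}.
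$$

In each case the larger weight falls on the quantity that evolves on its own to first order. For RFR this is the displacement from the ridge $\{\mathrm{grad}_yf=0\}$, and for RTGDA it is the leader's position.

**Remark 2.** The shortest earlier proof of Theorem 1 that we know how to assemble combines Zhang et al. (2020), Zhang (2025) and Lyapunov's theorem. It compares with ours as follows.

| Conclusion | Earlier route | This note |
|---|---|---|
| Eigenvalues of $J$ | Block triangular form and transposition | Identity (2) |
| Stability in sense (L) | Lyapunov's matrix theorem: decay of $e^{tJ}$, then $P=\int_0^\infty e^{tJ^\dagger}e^{tJ}dt$ | $P=T^\dagger T$, by (2) |
| Estimate (3) | Ostrowski's theorem: a norm built from a Jordan or Schur form | The norm $\lVert Tz\rVert$, by (2) |

The first row is essentially the known computation, and we claim no saving there. The simplification is that the two general theorems, and the canonical forms behind them, are each replaced by one inequality.

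### 5.2 The Newton variants

For $\zeta>0$, replace the lower right block of $G(z)$ by $-\zeta C(z)^{-1}$. RFR then becomes Riemannian Newton follow-the-ridge (RNFR), and RTGDA becomes Riemannian Newton total gradient descent ascent (RNTGDA).

**Theorem 2** (Convergence of RNFR and RNTGDA). *Let Assumption 1 hold and let $\tau,\zeta>0$. For either method, and in either sense, $z^*$ is a strictly stable fixed point if and only if $\mathrm{grad}f(z^*)=0$ and $S\succ0$. In that case, if $0<\eta<2/(\tau\lambda_1)$ and $\zeta=1/\eta$, the asymptotic convergence rate is $\rho=\max_i|1-\eta\tau\lambda_i|<1$, and (3) holds for every $r\in(\rho,1)$.*

**Remark 3.** Theorem 2 shows that every strictly local minimax point is strictly stable for both Newton variants, with the rate given by Han et al. (2023, Theorem 3). The converse stated there holds under the additional hypothesis $C\prec0$, but fails without it. For $f(x,y)=\frac12(x^2+y^2)$ on $\mathbb R\times\mathbb R$, both methods are

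$$
(x,y)\mapsto\big((1-\eta\tau)x,\ (1-\eta\zeta)y\big).
$$

The origin is strictly stable, although $y=0$ is a strict minimizer of $f(0,\cdot)$. This reflects the familiar fact that a Newton step ignores the sign of the curvature; see Chinchilla et al. (2022) for the min-max setting.

## 6 Concluding remarks

Near a critical point, RFR, RTGDA and their Newton variants each consist of two gradient iterations coupled in one direction only. One weight makes the coupling negligible, and the stability criterion and the rate become those of gradient descent on a quadratic. The geometry enters only through the first derivative of the exponential map, so the proofs hold for any smooth retraction as well. The results are local, and we do not estimate the size of the basin of attraction.

## A Proofs of Section 4

*Proof of Proposition 1.* The first claim holds because $K$ is invertible. Now suppose $\mathrm{grad}f(z^*)=0$, and express points, vectors and operators in normal coordinates. At a zero of a vector field, the covariant derivative is the ordinary derivative of its components. Hence $\mathrm{grad}f(z)=Hz+o(\|z\|)$. Multiplying by $K(z)=K+o(1)$ gives $X(z)=KHz+o(\|z\|)$, so $J=KH$.

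The smooth map $(z,\xi)\mapsto\mathrm{Exp}_z(\xi)$ equals $z$ when $\xi=0$ and equals $\xi$ when $z=0$. Therefore $\mathrm{Exp}_z(\xi)=z+\xi+o(\|z\|+\|\xi\|)$. Substituting $\xi=\eta X(z)$ gives (1). $\square$

## B Proofs of Section 5

*Proof of Proposition 2.* Multiplying out,

$$
HG=\begin{pmatrix}A&B\\B^\dagger&C\end{pmatrix}
\begin{pmatrix}-\tau\,\mathrm{id}&0\\ \tau C^{-1}B^\dagger&\mathrm{id}\end{pmatrix}
=\begin{pmatrix}-\tau S&B\\0&C\end{pmatrix}=-\Lambda+N. \tag{4}
$$

Thus $D(HG)D^{-1}=-\Lambda+\varepsilon N$. The left side equals $(DG^{-1})(GH)(DG^{-1})^{-1}$, which proves (2) for RFR. Taking adjoints gives $D^{-1}(G^\dagger H)D=-\Lambda+\varepsilon N^\dagger$, which is (2) for RTGDA. $\square$

*Proof of Theorem 1.* Each of the three statements requires $z^*$ to be a critical point, so assume that it is one. Fix either method. For the equivalence, we must show that each of (E) and (L) holds exactly when $\Lambda\succ0$.

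*Sense (E) and the rate.* By (2), $J$ has the characteristic polynomial of $-\Lambda+\varepsilon R$ for every $\varepsilon>0$. Letting $\varepsilon\to0$, it has that of $-\Lambda$. So (E) holds exactly when $\Lambda\succ0$. Since $\Lambda$ is self-adjoint with eigenvalues $\tau\lambda_i$ and $\mu_j$, the spectral radius of $\mathrm{id}+\eta J$ is

$$
\|\mathrm{id}-\eta\Lambda\|=\max_i|1-\eta\tau\lambda_i|\vee\max_j|1-\eta\mu_j|=\rho .
$$

When $\Lambda\succ0$, this is less than one precisely for $0<\eta<2/(\tau\lambda_1\vee\mu_1)$.

*Sense (L).* Suppose $\Lambda\succ0$. Choose $\varepsilon$ with $\varepsilon\|R\|<\lambda_{\min}(\Lambda)$ and set $P=T^\dagger T\succ0$. For $\xi\ne0$ and $w=T\xi$, identity (2) gives

$$
\langle\xi,(PJ+J^\dagger P)\xi\rangle=2\langle w,(-\Lambda+\varepsilon R)w\rangle<0,
$$

so (L) holds. Conversely, suppose (L) holds with some $P$, and let $\sigma$ be an eigenvalue of $\Lambda$. Then $-\sigma$ is a real eigenvalue of $J$, so $J\xi=-\sigma\xi$ for some nonzero $\xi\in T_{z^*}\mathcal M$. Testing (L) on $\xi$ gives $-2\sigma\langle\xi,P\xi\rangle<0$, so $\sigma>0$.

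*The estimate (3).* Given $r\in(\rho,1)$, choose $\varepsilon$ with $\rho+\eta\varepsilon\|R\|<r$. By (1) and (2),

$$
\|TF(z)\|\le\|(\mathrm{id}-\eta\Lambda+\eta\varepsilon R)\,Tz\|+o(\|Tz\|)\le r\|Tz\|
$$

on the set $\{z:\|Tz\|<\delta\}$, for a sufficiently small $\delta>0$. This set is therefore invariant under $F$, and $\|Tz_k\|\le r^k\|Tz_0\|$ for every $z_0$ in it. Since $\mathrm{dist}(z,z^*)=\|z\|$, estimate (3) holds with $c=\|T\|\,\|T^{-1}\|$. $\square$

*Proof of Theorem 2.* The modified $G(z)$ is again continuous and invertible at $z^*$, and (4) becomes

$$
HG=-\Lambda+N,\qquad\text{with}\qquad
\Lambda=\begin{pmatrix}\tau S&0\\0&\zeta\,\mathrm{id}\end{pmatrix},\qquad
N=\begin{pmatrix}0&-\zeta BC^{-1}\\0&0\end{pmatrix}.
$$

The two preceding proofs apply to this $\Lambda$ and $N$, with every $\mu_j$ replaced by $\zeta$. Here $\Lambda\succ0$ is equivalent to $S\succ0$. For $\zeta=1/\eta$, the second block of $\mathrm{id}-\eta\Lambda$ vanishes, which leaves $\rho=\max_i|1-\eta\tau\lambda_i|$. $\square$
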